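# Short Proofs for COMPACT: Invariant Relations, Score Recovery and the Bootstrap

Claude

*Autonomous unpublished manuscript*

## Abstract

COMPACT (Strobl, 2026) replaces many proxies of an unobserved confounder by two linear adjustment scores. Five theorems support it, concerning invariant dependence relations, penalty selection, recovery of the latent adjustment space, causal consistency and the bootstrap. We give short proofs of all five. The fitted eigenspace is the entire column space of a matrix of rank at most two, so its elements can be written down explicitly. Recovery then follows from one algebraic identity, with no eigenspace perturbation theorem. Bootstrap validity follows from one product expansion that serves both the sample and the resample. We use no lemma of the original paper. Beyond elementary probability and linear algebra, we quote only the ordinary and bootstrap central limit theorems for a mean.

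## 1. Introduction

Observational studies often measure their confounders only through many noisy baseline variables. A classical remedy for high-dimensional adjustment is to use a low-dimensional balancing score (Rosenbaum & Rubin, 1983). Strobl (2026) proposed COMPACT, which learns two scores from the treatment and the treatment-residualized outcome through a generalized eigenvalue problem.

Theorem 1 of that paper gives it its title, Theorems 3 and 4 are its central statistical guarantee, and Theorem 5 has by far the longest proof. Since none is labelled as the main theorem, we prove all five and keep their numbering. The original analysis treats the scores as a general spectral estimator, using the Davis–Kahan theorem and contour integrals. These tools are unnecessary because COMPACT keeps every nonzero eigenvalue. Supplementary Materials S1 discusses earlier work and credits the techniques we borrow.

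The paper makes four contributions.

(a) We obtain every counterexample needed for the graphical theorem from two one-edge graphs (Section 4).

(b) We reduce the comparison of penalties to one matrix inequality (Section 5).

(c) We prove recovery by exhibiting a fitted score close to each latent direction. This gives a finite-sample bound under fewer conditions, and causal consistency follows from one bias identity (Sections 6.1–6.2).

(d) We prove bootstrap validity with one expansion in place of six lemmas, under the original moment conditions (Section 6.3).

One hypothesis of Theorem 4 must be read as it is used in the original proof, and Section 6.2 shows why. The assumptions are listed in Supplementary Materials S2 and the proofs are in S3.

## 2. Motivating Example

Let $\mathcal L=\Delta ee^\top$, with $e$ a unit vector and $\Delta>0$, and let $\widehat{\mathcal L}$ be a symmetric estimate of rank one. There is no need to analyse the eigenvector of $\widehat{\mathcal L}$. The vector $\widehat{\mathcal L}e/\Delta$ already lies in its nonzero eigenspace, and
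$$\widehat{\mathcal L}e/\Delta-e=(\widehat{\mathcal L}-\mathcal L)e/\Delta .$$
Our proof of recovery is this calculation in rank two, with one more term for the estimated metric.

## 3. Setup and notation

### 3.1 Observed data and causal model

The data are $n$ independent copies of $O=(Y,T,X)$, comprising an outcome, a treatment and a centred vector $X\in\mathbb R^p$, all with finite variances. Potential outcomes satisfy $Y=Y(T)$. A centred latent state $C$ has covariance $\Sigma_C\succ0$, and $U_T=a^\top C$ with $a\ne0$. The model conditions are
$$P(T\in\cdot\mid C)=P(T\in\cdot\mid U_T),\qquad E\{Y(t)\mid T,C\}=E\{Y(t)\mid C\},\tag{1}$$
$$X\perp\!\!\!\perp\{T,Y(\cdot)\}\mid C,\qquad E(X\mid C)=\Lambda C,\tag{2}$$
$$Y(t)=\alpha+b^\top C+t(\tau+q^\top C)+\varepsilon(t),\qquad E\{\varepsilon(t)\mid C,T\}=0.\tag{3}$$
Either $m_T(u)=E(T\mid U_T=u)$ is linear, or $E(C\mid U_T)=\Sigma_Ca\,U_T/(a^\top\Sigma_Ca)$.

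Put $h_q=\Sigma_C^{-1}E\{C\,m_T(U_T)\,q^\top C\}$ and $U_R=(b+h_q)^\top C$. The latent adjustment space $\mathcal U=\operatorname{span}(U_T,U_R)\subset L_2$ has an orthonormal basis $U^\star=(U_1^\star,U_2^\star)^\top$.

### 3.2 Distances between score spaces

Population quantities involving fitted scores refer to a new observation, with the fitted coefficients held fixed. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_2$ the $L_2$ norm. For subspaces of $L_2$ with orthogonal projections $P_{\mathcal A}$ and $P_{\mathcal B}$, let $\operatorname{dist}(\mathcal A,\mathcal B)=\|P_{\mathcal A}-P_{\mathcal B}\|$. If $\dim\mathcal B\le\dim\mathcal A=2$, then
$$\operatorname{dist}(\mathcal A,\mathcal B)=\max\{\|u-P_{\mathcal B}u\|_2:u\in\mathcal A,\ \|u\|_2=1\}.\tag{4}$$
This standard formula is verified in S3.6.

## 4. The Invariant Relations

Consider directed acyclic graphs on a score $S$, the treatment $T$, the outcome $Y$ and any latent nodes. We impose the order $S\prec T\prec Y$, so none of the three is an ancestor of an earlier one. Assume faithfulness and no selection bias. Dependence given a set $D$ then means that some path is active: its noncolliders lie outside $D$, and each collider is in $D$ or is an ancestor of $D$ (Pearl, 1988).

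Write $\sim$ for dependence. The six *primitive relations* assert that two of $S,T,Y$ are dependent, marginally or given the third. For a graph $\mathbb G$ without the edge $T\to Y$, let $\mathbb G^+$ be the graph with that edge added. A relation is *invariant* if it has the same truth value in $\mathbb G$ and $\mathbb G^+$ for every such $\mathbb G$.

**Theorem 1.** *Let $\mathcal Q_{\rm inv}=\{S\sim T,\ S\sim Y\mid T\}$.*

*(a) Exhaustiveness. A primitive relation is invariant if and only if it belongs to $\mathcal Q_{\rm inv}$.*

*(b) Nonredundancy. Each proper subset of $\mathcal Q_{\rm inv}$ is satisfied by a graph that does not satisfy all of $\mathcal Q_{\rm inv}$.*

**Remark.** The invariance of these two relations follows from path blocking, as in the original proof. The seven remaining cases of that proof can all be read from the graphs $S\to T$ and $S\to Y$.

## 5. COMPACT as a Column Space

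### 5.1 Spectral formulation

Let $R$ be the residual from the linear regression of $Y$ on $(1,T)$. For $W=T,R$, write $v_W=\operatorname{cov}(X,W)$ and $\sigma_W^2=\operatorname{var}(W)$, where $\sigma_T^2>0$. With $\Sigma=\operatorname{var}(X)$, $V=(v_T,v_R)$ and a penalty $\eta>0$, set
$$H=\frac{v_Tv_R^\top+v_Rv_T^\top}{2},\quad K=\Sigma+\eta I,\quad G=K-\frac{v_Tv_T^\top}{2\sigma_T^2},\quad \mathcal L=G^{-1/2}HG^{-1/2}.$$
Cauchy–Schwarz gives $v_Tv_T^\top/\sigma_T^2\preceq\Sigma$, so $G\succeq\eta I$. COMPACT retains the span $\mathcal W_\eta$ of the solutions of $H\beta=\rho G\beta$ with $\rho\neq0$. Its score space is $\mathcal S_\eta=\{\beta^\top X:\beta\in\mathcal W_\eta\}$.

The eigenvectors of a symmetric matrix with nonzero eigenvalues span its column space. Therefore
$$\mathcal W_\eta=G^{-1/2}\operatorname{col}(\mathcal L)=G^{-1}\operatorname{col}(H),\qquad\dim\mathcal W_\eta\le2.\tag{5}$$
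If $V$ has rank two, or equivalently $H$ does, then $\operatorname{col}(H)=\operatorname{col}(V)$. Since $G\beta-K\beta$ is always a multiple of $v_T$, in this case
$$\mathcal W_\eta=\operatorname{col}(G^{-1}V)=\operatorname{col}(K^{-1}V).\tag{6}$$
These statements also hold for an empirical distribution, which we indicate by hats. Thus $\widehat{\mathcal S}_\eta=\{\beta^\top X:\beta\in\widehat{\mathcal W}_\eta\}$, and $\widehat S$ denotes the fitted score vector that spans it.

### 5.2 Choosing the penalty

For $W=T,R$, let $\widehat W_\eta=X^\top\widehat K^{-1}\widehat v_W$ be the ridge predictor and $\ell_W(\eta)=E(W-\widehat W_\eta)^2$ its error. Let $J(\eta)$ be the product of two population multiple correlations. The first is that of $T$ with $\widehat S$, and the second is that of $R$ with the residual of $\widehat S$ on $(1,T)$.

Given two penalties $0<\eta_-<\eta_+$, let $\widehat\eta_C$ maximize the cross-validation estimate $\widehat J$, and let $\widehat\eta_W$ minimize the cross-validation estimate $\widehat\ell_W$. Put $\widehat{\mathcal S}_{\rm sep}=\operatorname{span}(\widehat T_{\widehat\eta_T},\widehat R_{\widehat\eta_R})$. The proxy information $s_p$ and the extraction error $r=r_{p,n}$ are defined in S2.1.

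**Theorem 2.** *Under Assumption 1, there is $c>0$, not depending on $p$ or $n$, such that with probability tending to one*
$$\operatorname{dist}^2(\mathcal U,\widehat{\mathcal S}_{\rm sep})-\operatorname{dist}^2(\mathcal U,\widehat{\mathcal S}_{\widehat\eta_C})\ge\frac{c\,r}{(1+s_p^{-1}+r)^2}.$$

## 6. Theoretical Results

### 6.1 Recovery of the latent space

Fix $\eta>0$. Let $\Delta>0$ bound the absolute nonzero eigenvalues of $\mathcal L$ from below, and define $p_{\rm eff}$, $d_{\rm eff}$ and $\delta$ by
$$\frac1{1+p_{\rm eff}}=\max_{u\in\mathcal U,\ \|u\|_2=1}\|u-P_{\mathcal S_\eta}u\|_2^2,\qquad d_{\rm eff}=\operatorname{tr}(\Sigma K^{-1}),\qquad\delta^2=\frac1{p_{\rm eff}}+\frac{d_{\rm eff}}{n\Delta^2}.$$

**Theorem 3.** *Under Assumption 2(a), every sample with nonconstant treatment satisfies*
$$\operatorname{dist}(\mathcal U,\widehat{\mathcal S}_\eta)\le\frac1{(1+p_{\rm eff})^{1/2}}+\Big(\frac{K_X}{\eta c_S}\Big)^{1/2}\Big(\frac{\|\widehat{\mathcal L}-\mathcal L\|}{\Delta}+\frac{\|\widehat G-G\|}{2\eta}\Big).\tag{7}$$
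*If Assumption 2(b) also holds and $p_{\rm eff}>0$, then $\operatorname{dist}^2(\mathcal U,\widehat{\mathcal S}_\eta)=O_p(\delta^2)$.*

**Remark.** The last assertion is the original theorem. Inequality (7) does not require the perturbation to be small, and it contains no further constant depending on $p$.

### 6.2 Causal consistency

Let $m(t,s)=E(Y\mid T=t,\widehat S=s)$, $\theta(t;s)=E\{Y(t)\mid\widehat S=s\}$ and $\theta(t)=E\{Y(t)\}$. Let $\widehat\theta(t;s)$ and $\widehat\theta(t)$ be downstream estimators that adjust for $\widehat S$. They are evaluated on sets $\mathcal T_0$ of treatment values and $\mathcal S_0$ of score values.

**Theorem 4.** *Under Assumption 3, both*
$$\sup_{t\in\mathcal T_0}|\widehat\theta(t)-\theta(t)|\qquad\text{and}\qquad\sup_{t\in\mathcal T_0,\ s\in\mathcal S_0}|\widehat\theta(t;s)-\theta(t;s)|$$
*are $O_p(\delta)+o_p(1)$.*

**Remark.** Strobl (2026) states the Lipschitz and density-ratio conditions for $s\in\mathcal S_0$, but uses them at almost every $s$ in proving the marginal bound. We adopt the second reading for that bound, which is false under the first.

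To see this, let $C,Z\sim N(0,I_2)$ and $Z'\sim N(0,1)$ be independent, and let $\epsilon=\epsilon_n\downarrow0$. Put $X=C+\epsilon Z$, $T=1\{C_1+\epsilon Z'>0\}$ and $Y(t)=C_1+C_2$. The scores span $X$, $p_{\rm eff}=\epsilon^{-2}$ and $\delta\to0$. Take $\mathcal T_0=\{1\}$, let $\mathcal S_0$ correspond to $X_1>0$, and use a learner that returns its population target. The local conditions hold, with density ratio at most two. However, with $\nu=E(C_1\mid X)$, Gaussian regression gives
$$m(1,\widehat S)-\theta(1;\widehat S)=\frac{E(C_1+\epsilon Z'-\nu\mid X,T=1)}{2+\epsilon^2}\ge\frac{\max(-\nu,0)}{2+\epsilon^2},$$
and the mean of the right side tends to $(8\pi)^{-1/2}>0$.

### 6.3 Bootstrap validity

Let $B$ be a basis matrix of $\mathcal W_\eta$ and let $S=B^\top X$. The downstream analysis regresses $Y$ on $(1,T,S^\top,TS^\top)$ by least squares. Let $N$ be the second-moment matrix of $(Y,1,T,S^\top,TS^\top)^\top$.

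The target is a vector $\psi=\Psi(B,N)$, where $\Psi$ is continuously differentiable near the population value and is unchanged by a change of score basis. When the regressor Gram matrix is nonsingular, the least-squares coefficients are smooth functions of $N$, with or without centring and whitening of the scores. Hence every continuously differentiable, basis-invariant function of the fitted regression has this form.

Let $\widehat\psi$ be the sample estimate, and let $\widehat\psi^*$ be obtained by repeating both stages on a nonparametric bootstrap sample. Write $E^*$ for expectation given the data.

**Theorem 5.** *Suppose that Assumption 4 holds, that $Y$ and the population regressors have finite fourth moments, and that the regressor Gram matrix is nonsingular. For each bounded Lipschitz $h$,*
$$E^*h\{\sqrt n(\widehat\psi^*-\widehat\psi)\}-Eh\{\sqrt n(\widehat\psi-\psi)\}\to0\quad\text{in probability}.$$

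**Remark.** Although $\widehat\psi$ is a smooth function of sample means, the delta method does not apply directly. One of those means is that of $T^2XX^\top$, whose variance may be infinite under these hypotheses. In our expansion, this mean is always multiplied by a first-stage error, so a law of large numbers is enough.

## 7. Discussion

The table compares the ingredients of the two sets of proofs.

| Theorem | Strobl (2026) | This paper |
|---|---|---|
| 1 | Path blocking and seven cases | Path blocking and two graphs |
| 2 | Separate estimates for the distance, each correlation and their product | One multiplicative inequality |
| 3 | Five lemmas, including Davis–Kahan and a second subspace perturbation bound | One explicit coefficient vector, a square-root bound and (4) |
| 4 | Separate two-term bounds for the two targets | One bias identity |
| 5 | Six lemmas, Riesz projections, oracle estimators and a Lindeberg verification | One product expansion |

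The original proofs of Theorems 1 and 4 were already elementary, and there the gain is mainly in length. For Theorems 3 and 5 the method changes. As in the original, Theorem 5 holds $p$ and $\eta$ fixed, and its target is a regression functional that is causal only when the scores suffice for adjustment.

# Supplementary Materials

## S1. Related Work

The model, the method and the five theorems are due to Strobl (2026), whose proofs are the only earlier ones we know. Identities (5) and (6) appear there, but are not exploited in the proofs of Theorems 3 and 5. We also keep that paper's path-blocking argument and two of its example graphs, its covariance and prediction-error decompositions for Theorem 2, and its comparison with a reconstructed latent vector for Theorem 4.

The invariance in Theorem 1 is an instance of the pruning rules for d-separation (Darwiche, 2009). Comparing two column spaces by applying both matrices to one preimage is the idea behind the classical bounds for rank-preserving perturbations (Wedin, 1973; Stewart, 1977); see also Drineas & Ipsen (2018). The square-root bound in S3.3 is a case of the inequality of van Hemmen & Ando (1980), and we include its standard eigenvector proof. The exchangeability step in S3.4 is the balancing argument of Rosenbaum & Rubin (1983).

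Expanding a second-stage regression in its first-stage error is standard for generated regressors (Pagan, 1984; Newey & McFadden, 1994). Working under the joint law of the data and the resample is also established practice; see Bücher & Kojadinovic (2019). Our contribution is to show that these elementary devices suffice for COMPACT under its original conditions.

## S2. Assumptions for the Theoretical Results

### S2.1 Joint regularization

Let $\Lambda_U=\operatorname{cov}(X,U^\star)$, $\Sigma_\xi=\Sigma-\Lambda_U\Lambda_U^\top$, $\mathcal I=\Lambda_U^\top\Sigma_\xi^{-1}\Lambda_U$ and $s_p=\lambda_{\min}(\mathcal I)$. For a basis matrix $\widehat B_\eta$ of $\widehat{\mathcal W}_\eta$, put
$$L_\eta=\widehat B_\eta(\Lambda_U^\top\widehat B_\eta)^{-1},\qquad L_*=\Sigma_\xi^{-1}\Lambda_U\mathcal I^{-1},\qquad F_\eta=\Sigma_\xi^{1/2}(L_\eta-L_*).$$
For $W=T,R$, let $\gamma_W=\operatorname{cov}(U^\star,W)$ and let $g_W$ be the best linear predictor of $W$ from $X$. With $P_\eta$ the projection onto $\widehat{\mathcal S}_\eta$, define the span error $e_W(\eta)=\|W-P_\eta W\|_2^2$ and the calibration error $k_W(\eta)=\|P_\eta g_W-\widehat W_\eta\|_2^2$. Subscripts $\pm$ stand for $\eta_\pm$.

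**Assumption 1.** The following hold with probability tending to one, for positive constants $c_\Gamma,c_T,K_v,c_E,C_E$ and positive deterministic sequences $r,b_n$.

(a) The model of Section 3.1 holds, $\Sigma_\xi\succ0$, and $\Lambda_U$ and $\Lambda_U^\top\widehat B_\pm$ have rank two. Also $\sigma_{\min}\{(\gamma_T,\gamma_R)\}\ge c_\Gamma$, $\sigma_T^2-\|\gamma_T\|^2\ge c_T$ and $0<\sigma_T^2,\sigma_R^2\le K_v$.

(b) $c_ErI\preceq F_-^\top F_-\preceq C_ErI$ and $\|F_+-H_{p,n}F_-\|=o_p(r^{1/2})$, for deterministic matrices with $\|H_{p,n}\|\le q_0<1$.

(c) $k_W(\eta_+)-k_W(\eta_-)\ge e_W(\eta_-)-e_W(\eta_+)+b_n$ for $W=T,R$.

(d) At both penalties, $\widehat J-J=o_p(r/D^3)$ and $\widehat\ell_W-\ell_W=o_p(b_n)$, where $D=1+s_p^{-1}+(C_E+1)r$.

**Remark.** Our proof needs only $o_p(r/D^2)$ in (d).

### S2.2 Recovery

**Assumption 2.**

(a) The matrix $\mathcal L$ has rank two, with nonzero eigenvalues at least $\Delta$ in absolute value. For positive constants $K_X$ and $c_S$, we have $\|\Sigma\|\le K_X$ and $B^\top\Sigma B\succeq c_SI$, where $B$ is a basis matrix of $\mathcal W_\eta$ with $B^\top GB=I$.

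(b) $\Delta=O(1)$, and both $\|\widehat{\mathcal L}-\mathcal L\|$ and $\|\widehat G-G\|$ are $O_p\{(d_{\rm eff}/n)^{1/2}\}$.

**Remark.** This normalization of $B$ is the one in the original proof. The original assumption also imposes two-sided bounds on $G$ and $\widehat G$ and requires $d_{\rm eff}/(n\Delta^2)\to0$. We need neither.

### S2.3 Causal consistency

Let $\mathcal R(\widehat S)$ be the coordinatewise projection of $U^\star$ onto $\widehat{\mathcal S}_\eta$. Define
$$e(s)^2=E\{\|U^\star-\mathcal R(s)\|^2\mid\widehat S=s\},\qquad\mu(t,u,s)=E\{Y(t)\mid U^\star=u,\widehat S=s\}.$$

**Assumption 3.**

(a) $Y=Y(T)$, conditions (1) and (2) hold, and $\sup_{t\in\mathcal T_0}E\{Y(t)^2\}<\infty$.

(b) Both $E\{e(\widehat S)^2\}$ and $\sup_{s\in\mathcal S_0}e(s)^2$ are $O_p(\delta^2)$.

(c) The function $\mu(t,\cdot,s)$ is Lipschitz with a fixed constant $L_\mu$.

(d) The law of $U^\star$ given $(T=t,\widehat S=s)$ has a density $\omega_{t,s}\le K_\omega$ relative to its law given $\widehat S=s$, for a fixed constant $K_\omega$.

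(e) $\widehat\theta(t)-E\{m(t,\widehat S)\}$ and $\widehat\theta(t;s)-m(t,s)$ are $o_p(1)$, uniformly on $\mathcal T_0\times\mathcal S_0$.

Parts (c) and (d) apply to all $t\in\mathcal T_0$. They apply to $s\in\mathcal S_0$ for the conditional bound, and to almost every $s$ for the marginal bound. The first rate in (b) follows from Theorem 3, because (4) gives $E\{e(\widehat S)^2\}\le2\operatorname{dist}^2(\mathcal U,\widehat{\mathcal S}_\eta)$.

### S2.4 Bootstrap inference

**Assumption 4.** The law $P$ of $O$, the dimension $p$ and the penalty $\eta$ are fixed. Moreover $\sigma_T^2>0$, $\mathcal L$ has rank two, and $X$ and $T$ have finite fourth moments.

**Remark.** The original assumption implies this one, since its square-integrable moment vector contains $XX^\top$ and $T^2$.

## S3. Proofs

### S3.1 Theorem 1

An edge out of $T$ gives $T$ no new ancestor. Hence, given $\varnothing$ or $\{T\}$, each path of $\mathbb G$ keeps its status in $\mathbb G^+$. A path from $S$ to $Y$ through the new edge is blocked by conditioning on $T$. A path from $T$ to $S$ through the new edge begins $T\to Y$ and cannot be directed, so it contains a collider and is blocked marginally. Thus both relations in $\mathcal Q_{\rm inv}$ are invariant.

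The table gives truth values in $\mathbb G/\mathbb G^+$ for two one-edge graphs on $\{S,T,Y\}$.

| $\mathbb G$ | $S\sim T$ | $S\sim Y\mid T$ | $S\sim Y$ | $S\sim T\mid Y$ | $T\sim Y$ | $T\sim Y\mid S$ |
|---|---|---|---|---|---|---|
| $S\to T$ | 1/1 | 0/0 | 0/1 | 1/1 | 0/1 | 0/1 |
| $S\to Y$ | 0/0 | 1/1 | 1/1 | 0/1 | 0/1 | 0/1 |

Each of the last four columns contains a change, which proves (a). Each relation in $\mathcal Q_{\rm inv}$ holds without the other in one row, which proves (b). ∎

### S3.2 Theorem 2

We first express the distance and $J$ through one $2\times2$ matrix. By Section 3.1, $\operatorname{cov}(C,T)=E\{Cm_T(U_T)\}$ is a multiple of $\Sigma_Ca$, and $\operatorname{cov}(C,Y)=\Sigma_C(b+h_q)+\tau\operatorname{cov}(C,T)$. So for $W=T,R$, the projection of $W$ onto the span of $C$ lies in $\mathcal U$ and equals $\gamma_W^\top U^\star$. By (2), $X-\Lambda C$ is uncorrelated with $(C,T,Y)$. Hence $v_W=\Lambda_U\gamma_W$.

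Work on the event where Assumption 1 holds. Since $L_\eta^\top\Lambda_U=L_*^\top\Lambda_U=I$, we have $(L_\eta-L_*)^\top\Sigma_\xi L_*=0$. The basis $L_\eta^\top X$ of $\widehat{\mathcal S}_\eta$ therefore has covariance $I$ with $U^\star$, covariance $\gamma_W$ with $W$, and variance
$$M_\eta=I+\mathcal I^{-1}+F_\eta^\top F_\eta.$$
Its residual on $(1,T)$ has covariance $\gamma_R$ with $R$ and variance $\widetilde M_\eta=M_\eta-\gamma_T\gamma_T^\top/\sigma_T^2$, which is positive definite by (a). Linear regression and (4) give
$$1-\operatorname{dist}^2(\mathcal U,\widehat{\mathcal S}_\eta)=\lambda_{\min}(M_\eta^{-1}),\qquad J(\eta)=\frac{(\gamma_T^\top M_\eta^{-1}\gamma_T)^{1/2}(\gamma_R^\top\widetilde M_\eta^{-1}\gamma_R)^{1/2}}{\sigma_T\sigma_R}.\tag{8}$$

Let $q_1=(1+q_0)/2$ and $\kappa=(1-q_1^2)c_E$. By (b), with probability tending to one, $\|F_+x\|\le q_1\|F_-x\|$ for all $x$. Then $M_+\preceq M_--\kappa rI$ and $M_-\preceq DI$, so $0\prec M_+\preceq(1-\kappa r/D)M_-$. Inverting gives
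$$M_+^{-1}\succeq(1+\kappa r/D)M_-^{-1},\qquad M_-^{-1}\succeq D^{-1}I.$$
The same reasoning applies to $\widetilde M_\pm$. Passing from $\eta_-$ to $\eta_+$ thus multiplies both quantities in (8) by at least $1+\kappa r/D$. Their starting values are at least $1/D$ and $c_\Gamma^2/(K_vD)$. The squared distance therefore falls by at least $\kappa r/D^2$, and $J$ rises by at least $\kappa c_\Gamma^2r/(K_vD^2)$.

By (6), $\widehat W_\eta\in\widehat{\mathcal S}_\eta$. Also $P_\eta g_W=P_\eta W$, so Pythagoras gives $\ell_W=e_W+k_W$. Condition (c) therefore says that $\ell_W(\eta_+)-\ell_W(\eta_-)\ge b_n$. By (d), with probability tending to one, $\widehat\eta_C=\eta_+$ and $\widehat\eta_T=\widehat\eta_R=\eta_-$. On this event (6) gives $\widehat{\mathcal S}_{\rm sep}=\widehat{\mathcal S}_{\eta_-}$, and the theorem follows with $c=\kappa/(C_E+1)^2$. ∎

### S3.3 Theorem 3

Take $u\in\mathcal U$ with $\|u\|_2=1$. Write its projection onto $\mathcal S_\eta$ as $\beta^\top X$, with $\beta\in\mathcal W_\eta$. The definition of $p_{\rm eff}$ and Assumption 2(a) give
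$$\|u-\beta^\top X\|_2\le(1+p_{\rm eff})^{-1/2},\qquad c_S\|G^{1/2}\beta\|^2\le\beta^\top\Sigma\beta\le1.$$
In particular $\|\beta\|\le(\eta c_S)^{-1/2}$. By (5), $G^{1/2}\beta=\mathcal Lz$ for some $z$ with $\|z\|\le c_S^{-1/2}/\Delta$. Define
$$\widehat\beta=\widehat G^{-1/2}\widehat{\mathcal L}z.$$
This vector lies in $\widehat{\mathcal W}_\eta$ by (5), and
$$\widehat G^{1/2}(\widehat\beta-\beta)=(\widehat{\mathcal L}-\mathcal L)z-(\widehat G^{1/2}-G^{1/2})\beta.\tag{9}$$

If $x$ is a unit eigenvector of $\widehat G^{1/2}-G^{1/2}$ with eigenvalue $\lambda$, then $x^\top(\widehat G-G)x=\lambda\,x^\top(\widehat G^{1/2}+G^{1/2})x$. Since $G,\widehat G\succeq\eta I$, it follows that $\|\widehat G^{1/2}-G^{1/2}\|\le\|\widehat G-G\|/(2\eta^{1/2})$. Using $\Sigma\preceq(K_X/\eta)\widehat G$ and then (9),
$$\|(\widehat\beta-\beta)^\top X\|_2\le\Big(\frac{K_X}{\eta}\Big)^{1/2}\|\widehat G^{1/2}(\widehat\beta-\beta)\|\le\Big(\frac{K_X}{\eta c_S}\Big)^{1/2}\Big(\frac{\|\widehat{\mathcal L}-\mathcal L\|}{\Delta}+\frac{\|\widehat G-G\|}{2\eta}\Big).$$
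So the distance from $u$ to the fitted score $\widehat\beta^\top X$ is at most the right side of (7). Since $\dim\widehat{\mathcal S}_\eta\le2$, formula (4) proves (7). Squaring and inserting Assumption 2(b) gives the rate. ∎

### S3.4 Theorem 4

By (1) and (2), $E\{Y(t)\mid T,C,X\}$ is a function $f_t(C)$, and the law of $T$ given $(C,X)$ depends only on $U^\star$. As $\widehat S$ is a function of $X$, the second fact gives $T\perp\!\!\!\perp C\mid(U^\star,\widehat S)$. Hence
$$E\{Y(t)\mid T,U^\star,\widehat S\}=E\{f_t(C)\mid U^\star,\widehat S\}=\mu(t,U^\star,\widehat S).$$
Thus $m(t,s)$ and $\theta(t;s)$ are the averages of $\mu(t,U^\star,s)$ given $\widehat S=s$, with and without the weight $\omega_{t,s}(U^\star)$. That weight has conditional mean one, so
$$m(t,s)-\theta(t;s)=E\big[\{\omega_{t,s}(U^\star)-1\}\{\mu(t,U^\star,s)-\mu(t,\mathcal R(s),s)\}\mid\widehat S=s\big].$$
Since $K_\omega\ge1$, we have $|\omega_{t,s}-1|\le K_\omega$. By (c) and Jensen's inequality,
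$$|m(t,s)-\theta(t;s)|\le K_\omega L_\mu e(s).$$
Take the supremum over $\mathcal S_0$ for the conditional target, and integrate over the law of $\widehat S$ for the marginal target. By (b), both biases are $O_p(\delta)$ uniformly in $t$. Adding the errors in (e) finishes the proof. ∎

### S3.5 Theorem 5

Let $Q_n$ be either the empirical law $P_n$ or the empirical law $P_n^*$ of the resample, and write $Qf=\int f\,dQ$. Orders in probability refer to the joint law of data and resample. For both choices of $Q_n$ and any real function $f$,
$$E\{(Q_n-P)f\}^2\le2Pf^2/n,\qquad E|(Q_n-P)f|\le2P|f|.$$
For $P_n^*$, the first bound follows from the law of total variance, and the second holds because each resampled observation has law $P$. Hence $(Q_n-P)f=O_p(n^{-1/2})$ for $f\in L_2$. By truncation, $(Q_n-P)f=o_p(1)$ for $f\in L_1$.

Call a functional $\vartheta$ *asymptotically linear* if a single $\varphi\in L_2(P)$ satisfies
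$$\vartheta(Q_n)-\vartheta(P)=(Q_n-P)\varphi+o_p(n^{-1/2})$$
for both choices of $Q_n$. Means of square-integrable functions have this property. By the definition of the derivative, so does any differentiable function of finitely many functionals that have it.

The matrix $B=G^{-1}V$ is a rational function of the first and second moments of $O$, and $O$ has finite fourth moments. So $B$ is asymptotically linear. With probability tending to one, $B(Q_n)$ has rank two and is a basis of the fitted eigenspace by (6). Basis invariance lets us compute the target in this basis.

Put $w=(Y,1,T,X^\top,TX^\top)^\top$ and define the block-diagonal matrices
$$A=\operatorname{diag}\{I_3,B(P),B(P)\},\qquad A_n=\operatorname{diag}\{I_3,B(Q_n),B(Q_n)\}.$$
Because $w\in L_2$, the matrix $M_n=Q_n(ww^\top)$ converges in probability to $M=P(ww^\top)$. The vector $z=A^\top w$ consists of $Y$ and the population regressors, so $zz^\top\in L_2$. Since $A_n-A=O_p(n^{-1/2})$,
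$$\begin{aligned}N(Q_n)=A_n^\top M_nA_n&=A^\top M_nA+(A_n-A)^\top M_nA_n+A^\top M_n(A_n-A)\\&=Q_n(zz^\top)+(A_n-A)^\top MA+A^\top M(A_n-A)+o_p(n^{-1/2}).\end{aligned}$$
Thus $N$ is asymptotically linear, and so is $\psi=\Psi(B,N)$. Let $\varphi$ be its influence function. Taking $Q_n=P_n$, and then subtracting that expansion from the one for $P_n^*$, gives
$$\sqrt n(\widehat\psi-\psi)=\sqrt n(P_n-P)\varphi+o_p(1),\qquad\sqrt n(\widehat\psi^*-\widehat\psi)=\sqrt n(P_n^*-P_n)\varphi+o_p(1).$$

The first leading term converges in law to the centred Gaussian distribution with covariance $\operatorname{var}(\varphi)$. The bootstrap central limit theorem for a mean states that, for any square-integrable vector $\varphi$, the second has the same limit conditionally on almost every data sequence (Bickel & Freedman, 1981; van der Vaart, 1998, Theorem 23.4).

Finally, a remainder $\rho_n=o_p(1)$ changes $h$ by at most a constant times $\min(1,\|\rho_n\|)$. The expectation of this bound tends to zero. By Markov's inequality, its conditional expectation tends to zero in probability. Both expectations in the theorem therefore converge to the same Gaussian expectation of $h$. ∎

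### S3.6 Formula (4)

Write $P=P_{\mathcal A}$ and $Q=P_{\mathcal B}$. By orthogonality,
$$\|(P-Q)x\|_2^2=\|(I-Q)Px\|_2^2+\|Q(I-P)x\|_2^2.$$
The two terms depend on the orthogonal components $Px$ and $(I-P)x$ respectively. So $\|P-Q\|$ is the larger of $\|(I-Q)P\|$ and $\|Q(I-P)\|=\|(I-P)Q\|$. The first of these is the right side of (4).

If $\dim\mathcal B<2$, that norm takes the largest possible value, one. If $\dim\mathcal B=2$, both norms equal $(1-\sigma^2)^{1/2}$, where $\sigma$ is the smallest singular value of the $2\times2$ matrix of inner products between orthonormal bases of $\mathcal A$ and $\mathcal B$. ∎
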